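# When do empirical and full Bayes multiple testing rules attain the Bayes oracle? Sharp sparsity boundaries in the normal scale mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ tests in the sparse normal scale mixture, with fixed losses and signals on the verge of detectability. Suppose that the expected number of true discoveries of the Bayes oracle is $(\kappa+o(1))\log m$ and stays bounded away from zero. We prove that the maximum likelihood plug-in rule is asymptotically optimal for $\kappa>1$. For $\kappa<1$ its risk exceeds that of the oracle by the factor $m^{1-\kappa+o(1)}$, whether or not the noise variance is known. For full Bayes rules with beta hyperpriors we find the corresponding boundary and exponent, apart from stated borderline cases. Uniform hyperpriors are optimal over the whole range of sparsity when the variance is known. When it is unknown and the two losses are equal, they fail at the same rate as maximum likelihood. In that case the Scott–Berger priors which favor sparsity test an isolated signal at the squared threshold $3\log m$, instead of $2\log m$. We also give an explicit family of priors which is optimal over the whole range with all three mixture parameters unknown.

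## 1. Introduction

The two-groups model turns multiple testing into a classification problem. If its parameters were known, one would use the Bayes classifier, called the Bayes oracle. In practice they are either estimated (empirical Bayes, EB) or integrated out (full Bayes, FB), and the data are expected to supply the right correction for multiplicity [17], [18].

Bogdan, Chakrabarti and Ghosh [5] computed the asymptotic risk of the oracle when the proportion $p$ of signals tends to zero. They showed that the Benjamini–Hochberg procedure (BH, [3]) attains it at a suitable level. This was extended to the whole range $mp\to s\in(0,\infty]$ in [4], and rates were obtained in [14]. The reason given in [5] for studying BH is that the mixture is almost nonidentifiable for very small $p$, where direct imitations of the oracle can lose to BH in simulations [6]. These imitations were not analyzed there. The discussion in [4] leaves open whether EB or FB rules can be optimal when $p\propto1/m$.

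Later optimality results for Bayesian rules concern mainly one-group shrinkage priors [2], [11], [12], [15], or spike and slab priors in which the weight is estimated while the slab and the noise variance are fixed [1], [9]. In these models the two components cannot merge or exchange roles, so the difficulty described in [5] does not arise.

In this paper we answer the question for the normal scale mixture itself, with fixed losses and signals on the verge of detectability. Let $D$ be the limiting power of the oracle. For the maximum likelihood rule the boundary of optimality is $p=\log m/(Dm)$, and below it the risk ratio grows as a power of $m$. For FB rules the answer depends on three exponents of the hyperprior. Some priors lose a power of $m$, some lose an explicit constant factor, and some are optimal throughout. When the variance is unknown, the default prior of Scott and Berger [17] belongs to the first group.

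The proofs rest on a description of the mixtures which resemble pure noise. These have two almost equal components, or a rare wide component, or a rare narrow one. Mixtures of the second kind extend up to the detection boundary of [8] and are harmless. Those of the first kind can hide true signals. Those of the third kind label the noise as signal.

Several ingredients have precedents. Iterated logarithms in mixture likelihood ratios go back to Hartigan [13]. The competition between merging and emptying a superfluous component was described by Rousseau and Mengersen [16], and the role of prior volume exponents is the subject of [20]. Degenerate EB estimates of $p$ were noted in [18]. Our contribution is to determine the testing risk, which requires control of events of probability $1/m$.

Section 2 describes the model and Section 3 states the results. Section 4 collects bounds on the likelihood. Section 5 treats moderate sparsity, and Sections 6–8 treat strong sparsity. Section 9 contains the discussion.

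## 2. Statistical model

We observe independent $X_i\sim N(\mu_i,\sigma^2)$, $i=1,\dots,m$, where the $\mu_i$ are iid from $(1-p)\delta_{\{0\}}+pN(0,\tau^2)$. We test $H_{0i}:\mu_i=0$. Each type I error costs $\delta_0$ and each type II error costs $\delta_A$. The risk $R$ is the expected total loss. Put $u=\tau^2/\sigma^2$ and $\omega=\delta_0/(\delta_0+\delta_A)$.

Let $\phi_w$ be the $N(0,w)$ density and $\phi=\phi_1$. For $\xi=(q,w_1,w_2)$ with $0\le q\le1$ and $0<w_1\le w_2$, define
$$g_\xi=(1-q)\phi_{w_1}+q\phi_{w_2},\qquad I_\xi=q\phi_{w_2}/g_\xi,\qquad \theta=1-w_1/w_2 .$$
The function $I_\xi(x)$ is nondecreasing in $|x|$, and its odds are
$$W_\xi(x)=\frac q{1-q}\sqrt{1-\theta}\,\exp\Big(\frac{\theta x^2}{2w_1}\Big).\tag{2.1}$$
The true parameter is $\xi_0=(p,\sigma^2,\sigma^2+\tau^2)$. The oracle rejects $H_{0i}$ when $I_{\xi_0}(X_i)>\omega$.

We work under the following assumption, in which $D=2(1-\Phi(\sqrt C))$.

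**(A):** The losses are fixed, $m\to\infty$, and
$$p\to0,\quad mp\to s\in(0,\infty],\quad \frac{2\log(1/p)}u\to C\in(0,\infty),\quad \frac{Dmp}{\log m}\to\kappa\in[0,\infty].$$

By Theorem 1 of [5], the risk of the oracle is then
$$R_{opt}=\delta_A\,mp\,(1-D)(1+o(1)).\tag{2.2}$$

**Definition.** A rule is asymptotically optimal if $R/R_{opt}\to1$.

The **EB rule** rejects $H_{0i}$ when $I_{\hat\xi}(X_i)>\omega$, where $\hat\xi$ is any measurable maximizer of $\prod_i g_\xi(X_i)$.

The **FB rule** rejects $H_{0i}$ when $\int I_\xi(X_i)\,\Pi(d\xi)>\omega$. Here $\Pi$ is the posterior under the product prior $\pi$ given by
$$q\sim \mathrm{Beta}(a,b),\qquad\theta\sim\mathrm{Beta}(c,1),\qquad w_1\sim dw_1/w_1,$$
with fixed $a,b,c>0$. The priors of [17] have $a=c=1$, and the default is $b=1$.

When $\sigma$ is known, we fix $w_1=\sigma^2$ in both rules.

## 3. Asymptotic optimality of the empirical and full Bayes rules

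**Theorem 1.** *Assume (A), with $\sigma$ known or unknown. If $\kappa>1$, the EB rule is asymptotically optimal. If $\kappa<1$, it has $R/R_{opt}=m^{1-\kappa+o(1)}$.*

For the FB rule define the following constants.

| | $\sigma$ known | $\sigma$ unknown |
|---|---|---|
| $2\lambda$ | $\min(a,c)$ | $\min(a,b,c/2)$ |
| $\rho$ | $\frac{a-c}{a+b-c}$ if $a>c$, else $0$ | $\frac{a-c/2}{a+b-c}$ if $\min(a,b)>c/2$, else $0$ |
| $\kappa^*$ when $\rho<\omega$ | $-\infty$ | $1+\lambda-b/2$ |

Put $\kappa^*=1$ when $\rho\ge\omega$, and let $\gamma=a-2\lambda\ge0$.

**Theorem 2.** *Assume (A). Suppose either that $\rho\ne\omega$, or that $\sigma$ is unknown, $a=b=c=1$ and $\omega=1/2$. Then the FB rule satisfies the following.*

*(i) If $\kappa<\kappa^*$, then $R/R_{opt}=m^{\kappa^*-\kappa+o(1)}$.*

*(ii) If $\kappa>\kappa^*$ and $s=\infty$, the rule is asymptotically optimal.*

*(iii) If $s<\infty$ and $\kappa^*<0$, then*
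$$\frac R{R_{opt}}\to1+\frac{E\big[N\,\mathbf 1\{\sum_{j\le N}(Y_j^2/C-1)<\gamma\}\big]}{s(1-D)} .$$
*Here $N\sim\mathrm{Poisson}(sD)$ and the $Y_j$ are standard normal variables conditioned on $Y_j^2>C$, all independent. If $s<\infty$ and $\kappa^*<1$, the right-hand side is a lower bound for $\liminf R/R_{opt}$.*

**Corollary 1.** *The FB rule is asymptotically optimal along every sequence satisfying (A) if*

- *$\sigma$ is known and $a\le c$, or*
- *$\sigma$ is unknown, $a\le c/2$ and $b>a+2$.*

*If $\rho\neq\omega$ and one of the relevant inequalities is strictly reversed, the rule is not optimal along any such sequence with $s<\infty$.*

**Proof.** In the listed cases $\rho=\gamma=0$ and $\kappa^*<0$. If the inequality for $a$ is reversed, then $\gamma>0$, and (i) or (iii) applies. If $\sigma$ is unknown, $a\le c/2$ and $b<a+2$, then $\kappa^*>0$. □

The constant $\gamma$ has a direct meaning for nonrandom means.

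**Corollary 2.** *Let $\kappa^*<1$. Suppose that a fixed number of means satisfy $\mu_j^2=2r_j\sigma^2\log m$, with fixed $r_j>0$, and that the others vanish. Put $S=\sum_j(r_j-1)_+$. With probability tending to one, the FB rule rejects every $H_{0j}$ with $r_j>1$ if $S>\gamma$, and rejects nothing if $S<\gamma$. In the latter case all $m$ posterior inclusion probabilities converge in probability to $\rho$.*

**Remark 1.** Take $\sigma$ unknown, equal losses and a prior of [17]. For $b=1$ we have $\kappa^*=1$, as for the EB rule. For $b>1$ we have $\kappa^*=5/4-b/2$, $\gamma=1/2$ and $\rho=1/(2b)$. An isolated signal then needs $\mu^2/\sigma^2$ to exceed $3\log m$, however large $b$ is.

## 4. Bounds on the likelihood

By scale equivariance we take $\sigma=1$. Put $L=\log m$ and $\ell=\log L$. The letter $K$ denotes positive constants which may change from line to line. We write $A\lesssim B$ when $A\le L^KB$. All statements are for large $m$.

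Let $\Gamma=(1-q)\delta_{\{w_1\}}+q\delta_{\{w_2\}}$ be the mixing measure. For a standard normal $Z$ put
$$e_\xi=\sqrt{g_\xi/\phi}-1,\qquad h_\xi^2=Ee_\xi(Z)^2=-2Ee_\xi(Z),$$
so that $h_\xi$ is the Hellinger distance between $g_\xi$ and $\phi$. Let $U(x)=\min\{P(Z^2\le x^2),P(Z^2\ge x^2)\}$.

**Lemma 1.** *For all $\xi$,*
$$\Big|\int_{w\le2}(w-1)\,d\Gamma\Big|+\int\min\{(w-1)^2,1\}\,d\Gamma\le Kh_\xi,\tag{4.3}$$
$$-Kh_\xi/\sqrt{U(x)}\le e_\xi(x)\le h_\xi/\sqrt{U(x)}.\tag{4.4}$$

**Proof.** Let $z(w)=e^{-1}-e^{-w}$. We have $\int\cos(\sqrt{2j}\,x)\phi_w(x)dx=e^{-jw}$ and $\int|g_\xi-\phi|\le2h_\xi$. Taking $j=1,2$ gives $|\int z\,d\Gamma|\le2h_\xi$ and $\int z^2d\Gamma\le4h_\xi$. Expanding $z$ at $w=1$ yields (4.3).

The ratio $g_\xi/\phi$ is convex in $y=x^2$. On one of the two sides of any point it therefore stays at or above its value at that point. This gives the upper bound in (4.4).

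Now suppose that the ratio equals $1-\eta<1$ at $y$, and consider the interval $[y,y+\min(y,1)]$. If the ratio is at least $1+\eta$ at the midpoint, it remains so on the second half. Otherwise it is at most $1-\eta/2$ on the first eighth. In both cases $|e_\xi|\ge\eta/5$ on a set of probability at least $U(x)/K$. Since $|e_\xi(x)|\le\eta$, the lower bound follows. □

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be iid standard normal, $m/2\le n\le m$, and $\Lambda_Z(\xi)=\prod_i(g_\xi/\phi)(Z_i)$. For $K\ell\le t\le L^2$, with probability at least $1-Ke^{-t/K}$,*
$$\log\Lambda_Z(\xi)\le t-mh_\xi^2/4\quad\text{for all }\xi.\tag{4.5}$$

**Proof.** Fix $H$ with $t/n\le H^2\le8$. For $h_\xi\le H$, (4.4) gives
$$\log(g_\xi/\phi)\le2\min(e_\xi,12)+\log_+\{H^2/(144U)\}.$$
The variable $2U(Z)$ is uniform. Hence the last term has exponential moment of order $1/2$ at most $1+H^2/72$, and its sum exceeds $nH^2/16$ with probability at most $e^{-nH^2/64}$.

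Consider the class $\{\min(e_\xi,12):h_\xi\le H\}$. The difference of two ratios $g_\xi/\phi$ is a combination of at most four exponentials in $x^2$, so it changes sign at most three times. The subgraphs therefore cannot shatter five points, and the class has polynomial uniform covering numbers ([19], Theorem 2.6.7). Its second moments are at most $H^2$. Its envelope $\min(12,KH/\sqrt U)$ has $L_2$ norm $H'\le KH\sqrt L$.

Let $T$ be the supremum of the absolute centered sums over this class. For bounded classes with these properties, Corollary 5.1 of [10] and the inequality of [7] give
$$ET\le K\Big\{\sqrt{nH^2\log(KH'/H)}+\log(KH'/H)\Big\},\qquad P(T>2ET+x)\le e^{-x^2/(K(nH^2+x))}.$$
Here $\log(KH'/H)\le K\ell$. Thus $P(T>nH^2/32)\le e^{-nH^2/K}$ once $t/\ell$ is large enough.

Outside the two exceptional events, $\log\Lambda_Z(\xi)\le-nh_\xi^2+nH^2/8$ whenever $h_\xi\le H$. Apply this with $nH^2=4^jt$, $j=0,1,\dots$, until $H^2\ge2$. □

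**Lemma 3.** *(a) Let $n\le m$ observations be iid from a density $g$. If $0<\pi(B)<\infty$ and $\int(g-g_\xi)^2/g_\xi\le K/m$ on $B$, then*
$$P\Big(\int_B\prod_i(g_\xi/g)(X_i)\,d\pi<e^{-t}\pi(B)\Big)\le e^{K-t}.$$
*(b) If $m^{-8}\le X_i^2\le L^3$ for all $i\le m$, then outside a set of prior mass at most $KL^3$ the integral of $\prod_i(g_\xi/\phi)(X_i)$ is at most $m^{-m}$.*

**Proof.** (a) By Jensen's inequality, the reciprocal of the average likelihood ratio over $B$ has mean at most $(1+K/m)^n$. Apply Markov's inequality.

(b) Only unknown $\sigma$ needs attention. At fixed $\theta$ we have $dw_1/w_1=dw_2/w_2$. The set $\{w_2\ge m^{-9},\ \log w_1\le2L^3\}$ has mass at most $KL^3$. At each observation, $g_\xi/\phi\le w_2$ if $w_2<m^{-9}$, and $g_\xi/\phi\le w_1^{-1/4}$ if $\log w_1>2L^3$. Integrate the $m$-th powers of these bounds. □

## 5. Optimality under moderate sparsity

**Lemma 4.** *Under (A), if $mp\ge L^2$, both rules are asymptotically optimal.*

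**Proof.** The condition of Lemma 3(b) holds with probability $1-O(m^{-3})$. Given $\xi$, form $\xi'$ as follows. Clip both variances to $[m^{-8},L^3]$ and round them to a geometric grid with ratio $1+m^{-10}$. Round $q$ towards $1/2$ on a grid of mesh $m^{-3}$. There are at most $m^K$ points $\xi'$, and $g_\xi(X_i)\le(1+1/m)g_{\xi'}(X_i)$ for all $i$.

Let $h'$ be the Hellinger distance between $g_{\xi'}$ and $g_{\xi_0}$. Apply Markov's inequality to the square root of the likelihood ratio at each grid point. With probability $1-O(m^{-2})$ we obtain
$$\prod_i(g_\xi/g_{\xi_0})(X_i)\le m^Ke^{-mh'^2}\quad\text{for all }\xi .$$
This ratio is at least $1/4$ on the ball of radius $m^{-3}$ around $\xi_0$, which has prior mass at least $m^{-K}$. By Lemma 3(b), $\hat\xi$ and all but $o(1)$ of the posterior mass lie in the set where $mh'^2\le L^{3/2}$. On this set $h'^2=o(p)$.

Take any sequence in this set. Since $h_{\xi'}\le K\sqrt p$, (4.3) shows that the heavier component of $\xi'$ has variance $1+o(1)$. Let the other have weight $\tilde q$ and variance $\tilde w$. For fixed $x>\sqrt C$, a component of variance $1+o(1)$ gives mass $o(p)$ to $\{|X|>x\sqrt u\}$. The square roots of the probabilities of this event under the two mixtures differ by at most $h'$. Hence
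$$\tilde q\,\big(1-\Phi(x\sqrt{u/\tilde w})\big)\sim p\,(1-\Phi(x)).$$
The ratio $(1-\Phi(2x))/(1-\Phi(x))$ is strictly decreasing for $x>0$, so $\tilde w\sim u$ and $\tilde q\sim p$. In particular, no clipping occurred. Using (4.3) again, we get $q\sim p$, $w_2\sim u$ and $w_1=1+O(\sqrt p)$.

It follows that $W_\xi/W_{\xi_0}\to1$ uniformly for $x^2\le K\log(1/p)$. The squared thresholds of both rules thus lie within $1$ of the oracle's squared threshold $c_0^2\sim2\log(1/p)$. The expected number of type I errors is at most $Kme^{-c_0^2/2}+o(1)=o(mp)$. The expected number of type II errors is at most $mp(1-D+o(1))$. □

By passing to subsequences, we may assume from now on that $mp\le L^2$. Then $u\sim2L/C$.

## 6. The likelihood and the posterior under strong sparsity

Write $\phi_{1+u}=\epsilon_u\phi+(1-\epsilon_u)\psi$ with $\epsilon_u=(1+u)^{-1/2}$. The density $\psi$ satisfies $0\le\psi(x)\le\min\{x^2,2\phi_{1+u}(x)\}$. Call the observations drawn from $\psi$ *outliers*, and denote them by $y=(y_1,\dots,y_k)$. Given $y$, the other $n=m-k$ observations $Z_i$ are iid standard normal. They contain on average $o(mp)$ true signals, so counting all of them as nulls changes the risk by $o(R_{opt})$.

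Call $y$ *regular* if $k\le L^3$ and $m^{-4/5}\le y_j^2\le L^3$ for all $j$. This fails with probability $o(1/m)$, which contributes $o(1)$ to the risk. We condition on a regular $y$, write $P_y$ for the conditional law, and make all estimates uniformly in $y$. Put
$$r_j=\frac{y_j^2}{2L},\quad S=\sum_j(r_j-1)_+,\quad N_\varepsilon=\#\{j:r_j\ge1+\varepsilon\},$$
$$\Lambda_y=\prod_j\frac{g_\xi}\phi(y_j),\quad\Lambda=\Lambda_Z\Lambda_y,\quad M=\int\Lambda\,d\pi .$$
When $\sigma$ is unknown we multiply $\pi$ by $\sqrt m$, which does not affect the posterior.

Let $\nu=w_2-w_1$, and let $\bar w=w_1+q\nu$ and $V=q(1-q)\nu^2$ be the mean and variance of $\Gamma$. With $\nu_0=L^{-30}$ define
$$\Xi_0=\{\nu\le\nu_0,\ \max(|\bar w-1|,V)\le L^4m^{-1/2}\},$$
$$\Xi_+=\{\nu>\nu_0,\ mh_\xi^2\le L^7,\ q\le\tfrac12\},\qquad \Xi_-=\{\nu>\nu_0,\ mh_\xi^2\le L^7,\ q>\tfrac12\}.$$
Let $\Xi$ be their union. Define $B_0$ like $\Xi_0$, with $L^{-11}$ in place of $L^4$. Finally, put $\bar\theta=\max(\theta,1/2)$ and $\chi_w=\phi_w/\phi$.

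**Lemma 5.** *(a) Every $\xi$ with $mh_\xi^2\le L^7$ belongs to $\Xi$.*

*(b) $\pi(\Xi_0)\lesssim m^{-\lambda}\lesssim\pi(B_0)$, and $\Lambda_y\le2$ on $\Xi_0$.*

*(c) If $\sigma$ is known, $\Xi_-$ is empty. Otherwise $\pi(\Xi_-)\lesssim m^{-b/2}$, and on $\Xi_-$ we have $1-q+|w_2-1|\lesssim m^{-1/2}$ and $\Lambda_y\le2$.*

*(d) On $\Xi_+$ we have $|w_1-1|\lesssim m^{-1/2}$ and $q\lesssim m^{-\bar\theta}$, so the section of $\Xi_+$ at $\theta$ has prior mass $\lesssim m^{-a\bar\theta}$. Moreover, for $x^2=2rL\le L^3$,*
$$(g_\xi/\phi)(x)=(1+W_\xi(x))(1+O(m^{-1/3})),\qquad W_\xi(x)\lesssim m^{\theta(r-1)}.\tag{6.6}$$
*In particular, $\Lambda_y\le e^{Kk\ell}m^{\theta S}$ on $\Xi_+$.*

**Proof.** Let $mh_\xi^2\le L^7$. By (4.3), the heavier component has variance $1+O(\sqrt{h_\xi})$. If $\nu\le\nu_0$, both variances are close to $1$, and (4.3) gives $\xi\in\Xi_0$. This proves (a).

If $\nu>\nu_0$, the variance of the lighter component is at least $\nu_0/2$ away from $1$. By (4.3) its weight is $\lesssim m^{-1/2}$, and then so is the distance of the other variance from $1$. For known $\sigma$ this forces $q\le1/2$.

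(b) On $\Xi_0$ the prior density in $(q,\bar w,\nu)$ has the order $\sqrt m\,q^{a-1}(1-q)^{b-1}\nu^{c-1}$. Up to powers of $L$, both masses therefore equal
$$\int_0^1q^{a-1}(1-q)^{b-1}\min\{1,(\sqrt m\,q(1-q))^{-c/2}\}\,dq .$$
For known $\sigma$ the minimum is replaced by $\min\{1,(\sqrt m\,q)^{-c}\}$. In both cases the integral is $m^{-\lambda}$ up to a logarithmic factor. For $|w-1|\le2\nu_0$, $x^2\le L^3$ and $j\le4$ we have $|\partial_w^j\chi_w(x)|\le KL^{3j}$. Hence on $\Xi_0$
$$|g_\xi/\phi-1|\le K(L^3|\bar w-1|+L^6V)\le KL^{10}m^{-1/2},\tag{6.7}$$
which gives $\Lambda_y\le2$.

(c) The mass bound follows by integrating in $(q,\theta,w_2)$. Since $\phi_{w_1}(y_j)/\phi_{w_2}(y_j)\le1+K/|y_j|\le Km^{2/5}$, each factor of $\Lambda_y$ is at most $1+m^{-1/11}$.

(d) The first relation in (6.6) follows from $q+|w_1-1|\lesssim m^{-1/2}$. By (4.4) it implies $W_\xi(\sqrt{2L})\lesssim1$, and (2.1) gives the second relation. If $1-\theta\ge1/L$, (2.1) also gives $q\lesssim m^{-\theta}$. Otherwise $w_2\ge L/2$, and
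$$q/K\le\int_{x^2>2L}g_\xi\le2P(Z^2>2L)+2h_\xi^2\lesssim1/m .\qquad\square$$

We shall also use two small sets, both subject to $|w_1-1|\le m^{-1/2}$:
$$B_1=\{L(\tfrac12-\theta)\in[1,2],\ qL\sqrt m\in[1,2]\},\qquad B_2=\{L^3(1-\theta)\in[1,2],\ qm\in[1,2]\}.$$
On these sets $\int(g_\xi-\phi)^2/g_\xi\le K/m+2\int(g_\xi-\phi_{w_1})^2/g_\xi$. The last integral is at most $2q^2/\sqrt{1-2\theta}$ on $B_1$ and at most $2q$ on $B_2$. So Lemma 3(a) applies to both sets with $g=\phi$.

Let $F(w)=\sum_{i\le m}\chi_w(X_i)$. Denote by $G_t$ the event on which

- $m^{-8}\le Z_i^2\le L^3$ for all $i$, and (4.5) holds;
- $\int_{B_j}\Lambda_Z\,d\pi\ge e^{-t}\pi(B_j)$ for $j=1,2$;
- $|F^{(j)}(w)|\le L^{10}\sqrt m$ for $j=1,2,3$ and $|w-1|\le2\nu_0$.

The last condition fails with probability at most $e^{-L^2/K}$. Indeed, the outliers contribute $\lesssim1$, and $E\partial_w^j\chi_w(Z)=0$. After truncation at $Z^2\le L^3$, Hoeffding's inequality gives the bound on a grid of mesh $1/m$. The bound on the fourth derivative extends it to all $w$.

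We can therefore fix a constant $K_0$ such that, for $t_0=K_0L$ and $t_1=K_0\ell$,
$$P_y(G_{t_0}^c)\le Km^{-3},\qquad P_y(G_{t_1}^c)\le L^{-10}.$$
Note that $G_{t_1}\subset G_{t_0}$.

The next lemma shows that within $\Xi_0$ the data carry asymptotically no information about $q$.

**Lemma 6.** *Suppose $G_{t_0}$ holds. Let $\xi,\xi'\in\Xi_0$ have $\nu'\le\nu$, the same $\bar w$ and, if $\sigma$ is unknown, the same $V$. Then*
$$|\log\Lambda(\xi)-\log\Lambda(\xi')|\le L^{24}\nu.\tag{6.8}$$
*If $\sigma$ is known or $b>2\lambda$, the posterior mean of $I_\xi(x)$ given $\xi\in\Xi_0$ is $\rho+o(1)$, uniformly for $x^2\le L^3$.*

**Proof.** Let $j=2$ for known $\sigma$ and $j=3$ otherwise. The two mixing measures have the same moments of order below $j$. Their $j$-th absolute central moments are at most $\nu L^4m^{-1/2}$. Put $v_i=(g_\xi/\phi)(X_i)-1$, and define $v_i'$ similarly. Taylor's formula at $\bar w$, applied to $F$ and to $\chi_w$, gives
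$$\Big|\sum_i(v_i-v_i')\Big|\le\nu L^{14},\qquad|v_i-v_i'|\le K\nu L^{13}m^{-1/2}.$$
Also,
$$|\log(1+v_i)-\log(1+v_i')-(v_i-v_i')|\le2\max(|v_i|,|v_i'|)\,|v_i-v_i'| .$$
Together with (6.7), these bounds prove (6.8).

For unknown $\sigma$, change variables to $(q,\bar w,V)$. By (6.8), the posterior density of $q$ given $(\bar w,V)$ and $\xi\in\Xi_0$ is proportional to
$$(1+o(1))\,q^{a-c/2-1}(1-q)^{b-c/2-1}\mathbf 1\{q(1-q)\ge V/\nu_0^2\}.$$
Here $V/\nu_0^2\to0$ uniformly. If $\min(a,b)>c/2$, the limit is a beta law with mean $\rho$. Otherwise $b>2\lambda$ forces $a\le c/2$ and $a<b$, and the law concentrates at $0=\rho$.

For known $\sigma$, the density given $\bar w$ is proportional to $(1+o(1))q^{a-c-1}(1-q)^{b-1}$ on $q\ge(\bar w-1)/\nu_0$. Its mean again tends to $\rho$. Finally, $I_\xi(x)=q+O(\nu L^3)$ on $\Xi_0$. □

For $t\in\{t_0,t_1\}$ put
$$\Delta=t+k\ell,\qquad\Psi=\max\{-\lambda,\ (S-a)/2,\ S-a\}.$$
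Let $d(\theta)$ be the distance from $\theta$ to $[0,\frac12]\cup\{1\}$. For a sufficiently large constant $K_1$ define
$$A^*=\{\xi\in\Xi_+:\ mh_\xi^2\le K_1\Delta,\ L|S-a|\,d(\theta)\le K_1\Delta\},$$
$$A_\varepsilon=\{\xi\in\Xi_+:\ W_\xi(\sqrt{2(1+\varepsilon)L})\le L\}.$$

**Lemma 7.** *On $G_t$ the following hold.*

*(a) $m^{-\lambda}\lesssim M$, $M\ge e^{-K\Delta}m^\Psi$, $\int_{\Xi^c}\Lambda\,d\pi\le e^{-L^6}$ and $\hat\xi\in\Xi$.*

*(b) $\Pi(\Xi_+\setminus A^*)=o(1)$, and*
$$\Pi(\Xi_0\cup\Xi_-)\le e^{K\Delta}m^{-\lambda-\Psi},\qquad\Pi(A_\varepsilon)\le e^{K\Delta}m^{-\varepsilon N_\varepsilon/2}.$$

*(c) If $\varepsilon>0$ is fixed, $N_\varepsilon\ge\varepsilon\Delta/\ell$ and $N_\varepsilon\to\infty$, then $\hat\xi\in A^*\setminus A_\varepsilon$ and $\Pi(A^*\setminus A_\varepsilon)\to1$.*

**Proof.** (a) On $B_0$, the bounds on $F'$ and $F''$ and (6.7) give $\sum v_i=o(1)$ and $\sum v_i^2=o(1)$. Thus $\Lambda=1+o(1)$ there, and $m^{-\lambda}\lesssim M$.

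By (2.1), $\Lambda_y\ge e^{-K\Delta}m^S$ on $B_2$. If $S\le a$, then also $\Lambda_y\ge e^{-K\Delta}m^{S/2}$ on $B_1$. Since $m^{-a}\lesssim\pi(B_2)$ and $m^{-a/2}\lesssim\pi(B_1)$, the second bound on $M$ follows.

Always $g_\xi(x)\le1/|x|$, so $\log\Lambda_y\le L^6$. Off $\Xi$, (4.5) gives $\log\Lambda\le-L^7/5$. Lemma 3(b) and $\Lambda(\hat\xi)\ge1$ complete the proof of (a).

(b) The bound for $\Xi_0\cup\Xi_-$ follows from Lemma 5, because $\lambda\le b/2$. For $A\subset\Xi_+$, Lemma 5(d) gives
$$\Pi(A)\le e^{K\Delta}\sup_{\xi\in A}\ e^{-mh_\xi^2/4}\,m^{-a\bar\theta-\Psi}\Lambda_y(\xi).\tag{6.9}$$
The claim about $A^*$ follows from $\Lambda_y\le e^{K\Delta}m^{\bar\theta S}$ and $\bar\theta(S-a)\le\Psi-|S-a|\,d(\theta)$.

On $A_\varepsilon$, each outlier with $r_j\ge1+\varepsilon$ contributes a factor $\lesssim m^{\theta(r_j-1-\varepsilon)}$. Hence $\Lambda_y\le e^{K\Delta}m^{\bar\theta(S-\varepsilon N_\varepsilon)}$ there, and (6.9) gives the last bound.

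(c) Here $\Delta=o(LN_\varepsilon)$ and $S\ge\varepsilon N_\varepsilon\to\infty$, so the posterior statement follows from (b). Comparison with the point $(1/m,1,L^3)$ gives $\Lambda(\hat\xi)\ge e^{-K\Delta}m^S$. This excludes $\Xi_0\cup\Xi_-$, where $\Lambda\le2e^t$. It also excludes $A_\varepsilon$, where $\Lambda\le e^{K\Delta}m^{S-\varepsilon N_\varepsilon}$. By (4.5) and Lemma 5(d), it implies $mh_{\hat\xi}^2/4+(1-\hat\theta)SL\le K\Delta$. Thus $\hat\xi\in A^*$. □

## 7. Type II and type I components of the risk

From now on we put $\kappa^*=1$ for the EB rule. Let $\eta=\omega/3$ if $\kappa^*=1$, and $\eta=(\omega-\rho)/3$ otherwise. Call $y$ *rich* if $N_\varepsilon\ge\varepsilon(k+L)$.

For a sufficiently large constant $K_2$ define
$$\alpha_t(y)=K_2\Delta\Big(\min\Big\{1,\frac\Delta{L|S-a|}\Big\}+L^{-1/2}\Big).$$
Let $x_t>0$ solve $mP(Z^2>x_t^2)=\alpha_t(y)$. This is a Bonferroni threshold which depends on the data only through $y$, and $x_t^2\sim2L$.

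**Lemma 8.** *On $G_t$, no observation with $|X_i|\le x_t$ is rejected in either of the following cases:*

- *$y$ is rich (both rules);*
- *$\kappa^*<1$ and $\Pi(\Xi_-)\le\eta$ (the FB rule).*

*If $\kappa^*<1$, then also $P_y(G_{t_0},\ \Pi(\Xi_-)>\eta)\lesssim m^{\kappa^*-1}$, where $m^{-\infty}=0$.*

**Proof.** We first show that $W_\xi(x_t)<\eta$ on $A^*$. Suppose that $\xi\in\Xi_+$ and $W_\xi(x_t)\ge\eta$. Let $T=1/(d(\theta)+L^{-1/2})$, and consider $x^2=x_t^2+v$ with $|v|\le T$. There $W_\xi(x)\ge\eta e^{\theta v/2}/2$, which is much larger than $m^{-1/3}$. By (6.6),
$$e_\xi(x)^2\ge\min(e^{\theta v},e^{\theta v/2})/K .$$
The density of $Z^2$ at $x_t^2+v$ is at least $e^{-v/2}\alpha_t(y)/(Km)$.

Integrate over $v\in[-T,0]$ if $\theta\le3/4$, and over $v\in[0,T]$ otherwise. In both cases the product of the exponential factors is at least $1/e$. Hence $mh_\xi^2\ge T\alpha_t(y)/K$. For large $K_2$ this is incompatible with $\xi\in A^*$.

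The first case now follows from Lemma 7(c). In the second case, Lemmas 6 and 7 show that the posterior mean of $I_\xi(x_t)$ is at most $\rho+2\eta+o(1)<\omega$.

Finally, $E_y\int_{\Xi_-}\Lambda\,d\pi\le2\pi(\Xi_-)$. The last claim follows from Markov's inequality, Lemma 5(c) and $m^{-\lambda}\lesssim M$. □

Let $T_A$ be the number of outliers which are not rejected, and $T_0$ the number of rejected $Z_i$.

**Lemma 9.** *If $s=\infty$, both rules have $ET_A\le mp(1-D+o(1))$. If $s<\infty$ and $\kappa^*<1$, the FB rule has*
$$ET_A\to s(1-D)+E\Big[N\,\mathbf 1\Big\{\sum_{j\le N}(Y_j^2/C-1)<\gamma\Big\}\Big].$$

**Proof.** Each $r_j$ converges in law to $Z^2/C$, and $k/(mp)$ is uniformly integrable. We may therefore ignore events of vanishing probability and work on $G_{t_1}$.

Let $s=\infty$. For small $\varepsilon$, the conditions of Lemma 7(c) hold with probability tending to one. Then all outliers with $r_j\ge1+\varepsilon$ are rejected. Letting $\varepsilon\to0$ proves the first claim.

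Let $s<\infty$ and $\kappa^*<1$. For bounded $k$ we have $\Delta=O(\ell)$. Also, $\Xi_-$ is empty or $\Pi(\Xi_-)\lesssim m^{\lambda-b/2}\to0$. By Lemma 8, outliers with $r_j\le1-\varepsilon$ are not rejected. There are two cases.

- If $S\ge\gamma+\varepsilon$, then $\Psi\ge-\lambda+\varepsilon/2$. By Lemma 7(b), all outliers with $r_j\ge1+\varepsilon$ are rejected.
- If $S\le\gamma-\varepsilon$, then $\Psi=-\lambda$, and (6.9) gives $\Pi(\Xi_+)\lesssim m^{-\varepsilon/2}$. Thus $\Pi(\Xi_0)\to1$. By Lemma 6, all inclusion probabilities tend to $\rho<\omega$, and nothing is rejected.

The points $r_j>1$ converge in law to $Y_1^2/C,\dots,Y_N^2/C$. The limit of $S$ has no atom except on $\{N=0\}$. Letting $\varepsilon\to0$ completes the proof. □

The two cases above also prove Corollary 2: take for $y$ the observations with nonzero means.

**Lemma 10.** *For both rules, $ET_0=o(mp)$ if $\kappa>\kappa^*$, and $ET_0\le m^{\kappa^*-\kappa+o(1)}$ if $\kappa<\kappa^*$.*

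**Proof.** Apply Lemma 8 with $t_1$ on $G_{t_1}$, and with $t_0$ on $G_{t_0}\setminus G_{t_1}$. By the Cauchy–Schwarz inequality, the exceedances of $x_{t_0}$ on the latter event contribute at most $(1+\alpha_{t_0}(y))L^{-5}=o(1)$. Where Lemma 8 does not apply, use $T_0\le m$. This gives
$$E_yT_0\le\alpha_{t_1}(y)+o(1)+L^Km^{\kappa^*}\mathbf 1\{y\text{ is not rich}\}.\tag{7.10}$$

For the first term,
$$\alpha_{t_1}(y)\le K(k+1)\,\ell\,\big(\ell L^{-1/2}+\mathbf 1\{|S-a|\le(k+1)L^{-1/2}\}\big).$$
Given $k$, the indicator has mean at most $KL^{-1/4}$. For $k\le L^{1/4}$ this holds because $S$ has a uniformly bounded density apart from its atom at $0$, and $a>0$. For larger $k$ it follows from Chebyshev's inequality, since $S$ has mean at least $k/K$ and variance at most $Kk$. Hence $E\alpha_{t_1}(y)=o(mp)$.

For the last term, the binomial generating function gives
$$P(y\text{ is not rich})\le E\,e^{-(N_\varepsilon-\varepsilon k-\varepsilon L)/\sqrt\varepsilon}\le m^{\sqrt\varepsilon}e^{-mp(D-o_\varepsilon)},$$
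where $o_\varepsilon\to0$ as $\varepsilon\to0$. Insert this into (7.10) and take $\varepsilon$ small. □

Lemmas 9 and 10, together with (2.2), prove Theorems 1 and 2 except for the lower bounds when $\kappa<\kappa^*$.

## 8. Lower bounds on the type I component

**Lemma 11.** *Under the assumptions of Theorem 1 or Theorem 2, if $\kappa<\kappa^*$, then $ET_0\ge m^{\kappa^*-\kappa-o(1)}$.*

**Proof.** Call $y$ *quiet* if it is regular and all $r_j\le1-\varepsilon$. Since $\kappa<1$, this has probability at least $m^{-\kappa-o_\varepsilon}$.

For quiet $y$ we have $\Lambda_y\le2$ on all of $\Xi$. Indeed, on $\Xi_+$ we have $W_\xi(y_j)\lesssim m^{-\varepsilon/4}$ by (6.6) if $\theta\ge1/4$, and $W_\xi(y_j)\lesssim m^{-1/4}$ by (2.1) otherwise.

It suffices to show, uniformly over quiet $y$, that
$$P_y(T_0\ge m/10)\ge m^{\kappa^*-1-o(1)}.$$
An event of probability at least $m^{-2}$ may be intersected with $G_{t_0}$, and with the event that at least $m/10$ of the $Z_i^2$ exceed $2$, at negligible cost. We do so below. We also use that $I_\xi(x)\ge q$ whenever $x^2\ge w_2$.

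**Case 1: FB with $\rho>\omega$.** Here $\lambda<a/2$, and also $\lambda<b/2$ if $\sigma$ is unknown. On $G_{t_1}$ we have $\Lambda\lesssim1$ on $\Xi$, so Lemmas 5 and 7(a) give $\Pi(\Xi_0)\to1$. By Lemma 6, every hypothesis is rejected.

**Case 2: $\sigma$ unknown; EB, or FB with $\rho<\omega$.** We plant a small excess of observations near zero. Fix $\beta\in(0,2)$, and define $q_*$ and $g_*$ by
$$\frac{mq_*^2}2\int\frac{(\phi_{1/L}-\phi)^2}{\phi}=\beta L,\qquad g_*=(1-q_*)\phi+q_*\phi_{1/L}.$$
The integral is of order $\sqrt L$, so $q_*$ is of order $L^{1/4}m^{-1/2}$. Let $P^*$ be the law under which the $Z_i$ are iid from $g_*$. Since $|g_*/\phi-1|\lesssim m^{-1/2}$, the variable $\log(dP^*/dP_y)$ has $P^*$-mean $(\beta+o(1))L$ and variance $O(L)$. Thus an event whose $P^*$-probability tends to one has $P_y$-probability at least $m^{-\beta-o(1)}$.

Under $P^*$ the sample consists of standard normal variables and $J$ planted ones. With probability tending to one, $J\le K\sqrt m\,L^{1/4}$ and all planted points satisfy $x^2\le2$. On $\Xi_0\cup\Xi_+$ both variances exceed $1/2$. Hence (4.3) and an expansion of $\chi_w$ at $w=1$ give $|g_\xi/\phi-1|\le Kh_\xi$ for $x^2\le2$. Applying Lemma 2 to the unplanted points, we get
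$$\sup_{\Xi_0\cup\Xi_+}\log\Lambda\le\log2+t_1+\sup_{h\ge0}(KJh-mh^2/4)=O(\sqrt L).\tag{8.11}$$

Next consider
$$B_*=\{|w_2-1|\le m^{-1/2},\ |Lw_1-1|\le1/L,\ |(1-q)/q_*-1|\le1/L\}.$$
We have
$$g_\xi-g_*=q(\phi_{w_2}-\phi)+(1-q-q_*)(\phi_{1/L}-\phi)+(1-q)(\phi_{w_1}-\phi_{1/L}).$$
On $B_*$ we have $g_\xi\ge\phi_{w_2}/2$, and bounding the three terms gives $\int(g_\xi-g_*)^2/g_\xi\le K/m$. Moreover, $B_*\subset\Xi_-$, $m^{-b/2}\lesssim\pi(B_*)$, and $\Lambda_y\ge1/2$ on $B_*$. By Lemma 3(a), with $P^*$-probability tending to one,
$$\sup_{\Xi_-}\Lambda\ge m^{\beta-o(1)},\qquad\int_{\Xi_-}\Lambda\,d\pi\ge m^{\beta-b/2-o(1)}.\tag{8.12}$$

By (8.11) and (8.12), $\hat\xi\in\Xi_-$ for every $\beta>0$. Since $\pi(\Xi_0\cup\Xi_+)\lesssim m^{-\lambda}$, we also have $\Pi(\Xi_-)\to1$ for every $\beta>b/2-\lambda$. In either situation all observations with $X_i^2\ge2$ are rejected. Let $\beta$ decrease to $1-\kappa^*$.

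**Case 3: FB, $\sigma$ unknown, $a=b=c=1$, $\omega=1/2$.** Use the event of Case 2 with any small $\beta>0$. The map $(q,\bar w,\nu)\mapsto(1-q,\bar w,\nu)$ preserves $\Xi_0$ and $V$. By (6.8), it changes the product of $\Lambda$ and the prior density by a factor $1+O(L^{24}\nu)$. With (8.11) this gives
$$\Big|\int_{\Xi_0}(q-\tfrac12)\Lambda\,d\pi\Big|\le m^{o(1)}\int_{\Xi_0}\nu\,d\pi\le m^{o(1)}\int_0^1\min\Big\{1,\frac1{\sqrt m\,q(1-q)}\Big\}dq=m^{-1/2+o(1)}.$$
The integral of $\Lambda$ over $\Xi_+\cup\Xi^c$ is also at most $m^{-1/2+o(1)}$. For $x^2\ge2$ we have $I_\xi(x)\ge q$ on $\Xi_0$ and $I_\xi(x)\ge3/4$ on $\Xi_-$. By (8.12), $\int(I_\xi(x)-\frac12)\Lambda\,d\pi>0$ for all such $x$. Let $\beta\to0$.

**Case 4: EB with $\sigma$ known.** We tilt the sample so that $\hat q=1$. With $z(w)$ as in Lemma 1, there is a uniformly bounded combination $\zeta$ of $1$, $\cos(\sqrt2x)$ and $\cos(2x)$ such that
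$$\int\zeta\phi_w=L^{-1/4}z(w)-z(w)^2\quad\text{for all }w.$$
Let $P^*$ now make the $Z_i$ iid from $\phi\,(1+\beta\sqrt{L/m}\,\zeta)$, with $\beta>0$ small. As in Case 2, events whose $P^*$-probability tends to one have $P_y$-probability at least $m^{-K\beta^2}$. The estimates below hold on such an event.

If $z(w_2)\ge L^{-1/4}$, then $\int\zeta g_\xi\le0$. The identity $2e_\xi=g_\xi/\phi-1-e_\xi^2$ then gives $E^*e_\xi\le-(1-o(1))h_\xi^2/2$. The tilted density is $(1+o(1))\phi$ uniformly, so the proof of Lemma 2 applies to these $\xi$. It gives $\log\Lambda_Z\le K\ell$ for all of them.

The remaining $\xi$ have $w_2\in\mathcal J=[1,1+3L^{-1/4}]$. On $\mathcal J$, quiet outliers contribute $m^{o(1)}$ to the derivatives of $F$. The centered contributions of the $Z_i$ to $F'$ and $F''$ are uniformly $O_{P^*}(\sqrt m)$, because the first three derivatives of $\chi_w(Z)$ have bounded second moments. Consequently, uniformly on $\mathcal J$,
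$$F'(1)\sim\frac\beta e\sqrt m\,L^{1/4},\qquad F'(w)=O(\sqrt m\,L^{1/4}),\qquad F''(w)\sim-\frac{2\beta}{e^2}\sqrt{mL}.$$
The maximum of $\log\Lambda$ over $q=1$ is asymptotic to $F'(1)^2/m$, which has order $\sqrt L$. Hence $\hat q>0$, $\hat\nu>0$ and $\hat w_2\in\mathcal J$.

Suppose that $\hat q<1$. Put $a_i=(\chi_{\hat w_2}(X_i)-1)/\hat\nu$, $v_i=\hat q\hat\nu a_i$ and $\tilde F(w)=\sum_i\chi_w(X_i)/(1+v_i)$. The two likelihood equations are
$$\tilde F(\hat w_2)=\tilde F(1),\qquad\tilde F'(\hat w_2)=0.\tag{8.13}$$
Since $\hat\xi\in\Xi$ and $\max X_i^2\le3L$, we have $\hat q\hat\nu\lesssim m^{-1/2}$ and $\max|v_i|\to0$.

The first equation reads $\sum a_i=\hat q\hat\nu\sum a_i^2/(1+v_i)$. Its left side is $O(\sqrt m\,L^{1/4})$. The observations in $[-\frac12,\frac12]$ show that $\sum a_i^2\ge m/K$. Thus $\hat q\hat\nu=O(L^{1/4}m^{-1/2})$.

The terms $|a_i\,\partial_w^2\chi_w(Z_i)|$ have the integrable envelope $K(1+Z_i^6)e^{Z_i^2/5}$. Therefore
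$$\tilde F''=F''+O(m\hat q\hat\nu)=F''+O(\sqrt m\,L^{1/4})<0\quad\text{on }\mathcal J.$$
A strictly concave function cannot satisfy (8.13). So $\hat q=1$, and every hypothesis is rejected. Let $\beta\to0$. □

When $\kappa<\kappa^*$ we have $R_{opt}=m^{o(1)}$. Lemma 11 thus completes the proofs of Theorems 1 and 2.

## 9. Discussion

Our results give a theoretical basis for the advantage of BH over plug-in rules reported in [6] and discussed in [5]. When $\sigma$ is known and $p\propto1/m$, BH at a suitable level is optimal [4], while the risk of the maximum likelihood rule is larger by the factor $m^{1-o(1)}$. The polynomial losses come from samples which contain few or no clear signals. Such samples may be rare, but they can lead to the rejection of a fixed fraction of all hypotheses.

Nonidentifiability does not, however, prevent a full Bayes rule from being optimal. With all parameters unknown, it suffices to keep the variance prior of [17] and take $q\sim\mathrm{Beta}(1/2,3)$. The two conditions of Corollary 1 have separate roles. The condition $a\le c/2$ prevents merged components from hiding the first few signals. The condition $b>a+2$ makes the exchange of noise and signal rare enough to be negligible.

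We have not settled the boundary cases $\kappa=\kappa^*$ (which include $b=a+2$ in Corollary 1), or $\rho=\omega$ other than the default case. The results are asymptotic, and the logarithmic factors hidden in $m^{o(1)}$ may matter for moderate $m$. Stronger signals ($C=0$), losses varying with $m$, and other families of alternatives remain to be studied.
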